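\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Generalized Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

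\begin{document}
\maketitle

\begin{abstract}
A generalized semidefinite program combines linear constraints on the coordinates of a symmetric $n\times n$ matrix with linear inequalities $a^\top\lambda(X)\le b$ on its ordered eigenvalues. The function $a^\top\lambda(X)$ is convex only when $a$ is nonincreasing. This paper determines which of the remaining inequalities can be handled globally in the presence of arbitrarily many coordinate constraints. The answer depends on one integer, the robust inversion number $\kappa$ of $a$. We give a randomized first-order method which solves the problem globally, to accuracy $\epsilon$, in $(n/\epsilon)^{\cO(\kappa^9)}$ iterations. Conversely, under the randomized exponential time hypothesis, the exponent must grow at least like $\kappa^{1/3}$ for every efficiently computable sequence of polynomially bounded integer weights with $\kappa\to\infty$. Three regimes result: the problem is convex, or it is NP-hard but has a fully polynomial randomized approximation scheme, or it has no such scheme. For example, minimizing $\lambda_1+c\lambda_2$ over a polytope has exponent $c$, up to a logarithmic factor. The method also globally minimizes, over a convex set, any function of the top $k$ eigenvalues whose partial derivatives lie between two positive constants.
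\end{abstract}

\section{Introduction}

Garner, Lerman and Zhang \cite{GLZ24} recently proposed a matrix optimization model with constraints on both the coordinates and the spectrum. Its leading instance is the \emph{generalized semidefinite program}, in which the condition $X\succeq0$ of a semidefinite program (SDP) is replaced by linear inequalities on the vector $\lambda(X)$ of eigenvalues, listed in descending order. Their algorithm is guaranteed to reach approximate KKT points, and in their experiments it often reaches global minimums. Since the value of SDP rests on its being globally solvable, the basic question about the generalization is how much of it shares this property.

Global methods are known in three situations. Without coordinate constraints, a linear objective can be minimized with one spectral decomposition and one linear program \cite{GLZ23}; see also \cite{Gowda,IL,Zhao}. If the weights $a$ are nonincreasing, then $a^\top\lambda(X)$ is convex and can be modeled by an ordinary SDP \cite{CDW,OW,Alizadeh}. Finally, nonconvex eigenvalue functions of a few parameters can be minimized by global search \cite{MYK,KMMM}. With many variables, many coordinate constraints and a nonconvex spectral constraint, the available tools are local methods \cite{GLZ24,Mohan} and convex relaxations \cite{CSC}. We are not aware of a nonconvex weight vector for which an efficient global method was known in this setting.

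We study the model
\begin{align}\label{eq:model}
\text{find}&\;\; X\in\cK\\
\text{s.t.}&\;\; f_r(X):=\ip{C_r}{X}+a_r^\top\lambda(X)\le b_r,\quad r=1,\dots,m,\nonumber
\end{align}
where $n\ge2$ and $\cK$ is a nonempty closed convex subset of the real symmetric matrices $\Symn$ onto which we can project. We scale the data so that $\|X\|_F\le1$ on $\cK$, $\|C_r\|_F\le1$ and $\|a_r\|_\infty\le1$. For $\epsilon\in(0,1]$, a matrix $X\in\cK$ is \emph{$\epsilon$-feasible} if $f_r(X)\le b_r+\epsilon$ for all $r$. An objective of the same form as the $f_r$ is handled by making it a constraint and bisecting on its right-hand side.

The complexity of \eqref{eq:model} is governed by the following quantity.

\begin{definition}\label{def:kappa}
An \emph{inversion} of $a\in\R^n$ is a pair $i<j$ with $a_i<a_j$, and $\inv(a)$ is the number of inversions. Let $\alpha_j:=\max(a_{j+1}-a_j,0)$, and call $j$ an \emph{ascent} if $\alpha_j>0$. Enlarging every ascent by the factor $1+1/N$ gives the vector
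\[
a^{(N)}_i:=a_i+\frac1N\sum_{j<i}\alpha_j .
\]
The \emph{robust inversion number} $\kappa(a)$ is zero if $a$ is nonincreasing. Otherwise it is the least integer $N\ge1$ with $\inv(a^{(N)})\le N$.
\end{definition}

Our first main result, Theorem~\ref{thm:upper}, is that an $\epsilon$-feasible point of any feasible instance of \eqref{eq:model} can be found in $(n/\epsilon)^{\cO(\kappa^9)}$ iterations, where $\kappa=\sum_r\kappa(a_r)\ge1$. Coordinate constraints and convex spectral constraints contribute nothing to $\kappa$, and no constraint qualification, eigenvalue gap or good initial point is assumed. Our second, Theorem~\ref{thm:class}, shows that $\kappa$ is the right parameter. Its lower bound of order $\kappa^{1/3}$ on the exponent holds for each sequence of weight vectors separately, and not only for a worst one. Theorem~\ref{thm:dich} adds that, whatever the number of inequalities, nonconvexity of the spectral constraint set rules out a running time polynomial in $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$.

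The closest earlier results concern quadratic programming. With a fixed number of negative eigenvalues that problem is NP-hard \cite{PV} but has a fully polynomial approximation scheme \cite{Vavasis,DelPia}, which places a grid on the subspace where the objective is concave. No such subspace is available here, because the concave directions of $a^\top\lambda(X)$ rotate with the eigenvectors of $X$. We instead start from the difference-of-convex iteration \cite{DCA} and show that it contracts toward the eigenvectors of a \emph{global} solution, except for a rotation of a few columns. That rotation can be guessed with constant probability, and only $\cO(\log(n/\epsilon))$ guesses are needed when $\kappa$ is fixed. Guessing in a few directions is in the spirit of subspace enumeration \cite{ABS}, and interlacing was used to obtain global lower bounds in \cite{KMMM}.

\begin{remark}
Singular value constraints on a rectangular matrix $Y$ are covered by Theorem~\ref{thm:upper} as well. The eigenvalues of $\left(\begin{smallmatrix}0&Y\\ Y^\top&0\end{smallmatrix}\right)$ are the singular values of $Y$, their negatives and zeros, so one uses the weights $\frac12(a_1,a_2,\dots,0,\dots,0,\dots,-a_2,-a_1)$.
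\end{remark}

\section{Motivating Examples}

\subsection{Two Leading Eigenvalues}\label{sec:two}
The function $\lambda_1(X)+c\lambda_2(X)$ is convex for $0\le c\le1$. For $c>1$ its weight vector has exactly one inversion, but
\[
\kappa(1,c,0,\dots,0)=\min\{\lceil c-1\rceil,\,n-1\}.
\]
Corollary~\ref{cor:two} shows that the exponent of the problem is $c$ up to a logarithmic factor. The ordinary inversion number therefore does not measure the difficulty.

\subsection{Relaxations of Rank Constraints}
For $k\ge2$, the constraint $\lambda_k(X)\le\delta$ has $\kappa=(k-1)(n-k+1)$. For $k<n$, an upper bound on the sum of the $k$ smallest eigenvalues has $\kappa=k(n-k)$. Both kinds appear in the experiments of \cite{GLZ24}, and both fall in the hard regime. Our results suggest a different way to relax the condition $\operatorname{rank}(X)\le k$ on a positive semidefinite matrix, namely
\begin{equation}\label{eq:rank}
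\lambda_{k+1}(X)\le\eta\,\big(\lambda_{k+1}(X)+\cdots+\lambda_n(X)\big),\qquad 0<\eta\le1 .
\end{equation}
For $\eta=1$ this is vacuous and we recover the usual SDP relaxation. For $\eta<1/(n-k)$ it is the rank constraint itself. Since $\kappa\le\max\{k,\lceil1/\eta\rceil\}$, each level of this nonconvex hierarchy is globally solvable in time polynomial in $n/\epsilon$ for fixed $k$ and $\eta$.

\subsection{Increasing Functions of the Leading Eigenvalues}
Nonlinear criteria are also within reach. For instance, $\sum_{i\le k}\log(1+\lambda_i(X))$ with $X\succeq0$ is the logarithm of the largest factor by which $I+X$ expands $k$-dimensional volume. It is not convex. By Corollary~\ref{cor:mono}, for fixed $k$ it can be minimized globally over $\cK$ in time polynomial in $n/\epsilon$.

\section{An Equivalent Reformulation}\label{sec:reform}

We use freely the Ky Fan, Cauchy interlacing and Hoffman--Wielandt inequalities \cite{Bhatia}. An \emph{eigenbasis} of $X$ is an orthogonal $U$ with $U^\top XU=\Diag(\lambda(X))$. For an orthogonal $Q$, let $P_j(Q)$ be the projector onto its first $j$ columns, and define the \emph{deficit}
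\[
D_j(X,Q):=\lambda_1(X)+\cdots+\lambda_j(X)-\ip{P_j(Q)}{X}.
\]
By Ky Fan's principle, $D_j$ is nonnegative and convex in $X$. It vanishes when $Q$ is an eigenbasis of $X$, and $D_0=D_n=0$. Summation by parts gives, for every $c\in\R^n$,
\begin{equation}\label{eq:abel}
c^\top\lambda(X)-\ip{Q\Diag(c)Q^\top}{X}=\sum_{j=1}^{n-1}(c_j-c_{j+1})D_j(X,Q).
\end{equation}
Given $a$ and penalty weights $\beta_j\ge2\alpha_j$, set $\gamma_j:=a_j-a_{j+1}+\beta_j$, so that $\gamma_j\ge\beta_j/2$, and
\[
\Psi(X,Q):=\sum_{j=1}^{n-1}\beta_jD_j(X,Q),\qquad \Gamma(X,Q):=\sum_{j=1}^{n-1}\gamma_jD_j(X,Q).
\]
We add a subscript $r$ when $a=a_r$. Since $\min_Q\Psi_r(X,Q)=0$, model \eqref{eq:model} is equivalent to
\begin{align}\label{eq:block}
\text{find}&\;\; X\in\cK\text{ and orthogonal }Q_1,\dots,Q_m\\
\text{s.t.}&\;\; f_r(X)+\Psi_r(X,Q_r)\le b_r,\quad r=1,\dots,m.\nonumber
\end{align}
For fixed $Q_1,\dots,Q_m$ this is convex in $X$, because $\gamma_j\ge0$. The rest of this section chooses the weights $\beta_j$ so that the $Q_r$ can be found efficiently.

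\subsection{Window Systems}

The \emph{cut} $j\in\{0,\dots,n\}$ is the position between the indices $j$ and $j+1$. A pair $i<i'$ \emph{crosses} the cuts $i,\dots,i'-1$. The cuts of an interval $\{s+1,\dots,t\}$ are $s,\dots,t$; we call $s$ and $t$ its \emph{borders} and the others \emph{interior}. The \emph{mirror image} of $a$ is $\check a:=(-a_n,\dots,-a_1)$. It satisfies $\check a^\top\lambda(X)=a^\top\lambda(-X)$ and $\kappa(\check a)=\kappa(a)$.

\begin{lemma}\label{lem:basic}
Let $a\in\R^n$. Every inversion $(i,i')$ crosses an ascent and has $i'-i\le\inv(a)$. At most $\inv(a)$ cuts are crossed by inversions. The vector $a^{(N)}$ has the same ascents as $a$, and $\inv(a^{(N)})$ is nonincreasing in $N$ and at least $\inv(a)$.
\end{lemma}
\begin{proof}
Each index strictly between $i$ and $i'$ forms an inversion with one of them. Sorting $a$ takes $\inv(a)$ adjacent swaps, and each crossed cut must be used by a swap. The other claims are immediate from Definition~\ref{def:kappa}.
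\end{proof}

\begin{definition}\label{def:window}
Let $\|a\|_\infty\le1$. A \emph{window system} for $a$ consists of a partition of $\{1,\dots,n\}$ into intervals and weights $\beta_j\ge2\alpha_j$ with $\sum_j\beta_j\le6n$. The intervals of size at least two are the \emph{windows}. The system has parameters $(N,d,\rho)$, where $N\ge1$ and $0<\rho\le1$, if $d=\sum_W|W|^2$, summed over the windows, and:
\begin{enumerate}
\item[(W1)] every inversion of the vector $c_i:=a_i+\frac1N\sum_{j<i}\beta_j$ lies within one window;
\item[(W2)] each window $W$ has a scale $\tau_W\in(0,2]$ such that $\beta_j\le3\tau_W$ at its interior cuts, and $\beta_j\ge\rho\tau_W$ at all of its cuts other than $0$ and $n$.
\end{enumerate}
\end{definition}

Condition (W1) will give the contraction, and (W2) will make the rotations cheap to guess. To construct such a system, let $\kappa=\kappa(a)\ge1$ and put
\[
a':=a^{(2\kappa)},\qquad B:=(\kappa+1)^2,\qquad \Lambda:=2\kappa+2,\qquad \omega:=\Lambda^{-B-2}.
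\]
The \emph{margin} of the cut $t$ is $g_t:=\min_{i\le t}a'_i-\max_{i>t}a'_i$, with $g_0=g_n=\infty$. It is negative exactly when an inversion of $a'$ crosses $t$.

\begin{lemma}\label{lem:margin}
On each side of an ascent $k$, there is a cut within distance $B$ of $k$ whose margin is at least $\omega\alpha_k$.
\end{lemma}
\begin{proof}
By passing to the mirror image it suffices to treat the right side. Suppose the claim fails. Then $k+B<n$ and $g_t<\omega\alpha_k$ for $k\le t\le k+B$. At most $\kappa$ cuts have negative margin by Lemma~\ref{lem:basic}. Hence the cuts $k+1,\dots,k+B$ contain a run $e-\kappa,\dots,e$ with nonnegative margins. Let $h_i:=a'_i-a'_e$. Then $h_i\ge0$ for $i\le e$ and $h_i\le0$ for $i\ge e$.

If $l<e$ is an ascent, then $e-l>\kappa$, so $(l,e)$ is not an inversion of $a^{(\kappa)}$. This says that $\sum_{l\le j<e}\alpha_j\le2\kappa h_l$. We deduce that
\begin{equation}\label{eq:growth}
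h_{i'}\le\Lambda h_i\qquad\text{whenever } i\le e \text{ and } i\le i'.
\end{equation}
This is clear if $i'>e$ or if $(i,i')$ crosses no ascent. Otherwise let $l$ be the first ascent crossed. Then $h_l\le h_i$ and $h_{i'}\le h_l+(1+\frac1{2\kappa})2\kappa h_l=\Lambda h_l$.

Let $z_t:=\min_{i\le t}h_i$. For $k\le t<e$, \eqref{eq:growth} gives $z_t=g_t+\max_{i>t}h_i\le\omega\alpha_k+\Lambda h_{t+1}$. Since $z_{t+1}=\min(z_t,h_{t+1})\ge0$, it follows that $z_t\le\omega\alpha_k+\Lambda z_{t+1}$. As $z_e=0$ and $e-k\le B$, we obtain $z_k\le\omega\alpha_k\Lambda^B$. Using \eqref{eq:growth} once more, $\alpha_k\le h_{k+1}\le\Lambda z_k\le\alpha_k/\Lambda$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:window}
If $\|a\|_\infty\le1$ and $\kappa=\kappa(a)\ge1$, then one can compute in polynomial time a window system with $N=4\kappa$, $d\le4\kappa B^2$ and $\rho=\omega/(2B+1)$.
\end{proposition}
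\begin{proof}
For an ascent $k$, split $\{1,\dots,n\}$ at all cuts of margin at least $\omega\alpha_k$, and let $W_k$ be the piece containing $k$ and $k+1$. By Lemma~\ref{lem:margin}, $|W_k|\le2B$. If $\alpha_l\le\alpha_k$, then the splitting for $l$ refines the one for $k$, so $W_l$ is contained in $W_k$ or disjoint from it. Take the maximal $W_k$ as the windows, and let all other indices be singletons. There are at most $\kappa$ windows, which gives the bound on $d$.

For a window $W$, let $k$ be an interior ascent with the largest $\alpha_k$, and put $\tau_W:=\alpha_k$. Then $W=W_k$, so the borders of $W$ have margin at least $\omega\tau_W$. An inversion of $a'$ crosses an ascent and crosses only cuts of negative margin, so it lies within a window. Thus every cut which is not interior to a window has nonnegative margin. Define
\[
\beta_j:=2\alpha_j+\rho\sum_{W:\ j\text{ is a cut of }W}\tau_W .
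\]
Then (W2) holds and $\sum_j\beta_j\le3\sum_j\alpha_j\le6n$.

For (W1), let $i<i'$ lie in different intervals, and let $\mathcal T\ne\emptyset$ be the set of cuts crossed by $(i,i')$ which are not interior to a window. Chaining the margins gives $a'_i-a'_{i'}\ge\sum_{t\in\mathcal T}g_t$. The vector $c$ differs from $a'$ only through the terms $\rho\tau_W/N$. A window whose terms affect $c_i-c_{i'}$ has a border $t\in\mathcal T$, and it lowers $c_i-c_{i'}$ by at most $(2B+1)\rho\tau_W/N\le g_t/4$. Each cut borders at most two windows. Therefore $c_i\ge c_{i'}$.
\end{proof}

\subsection{A Contraction Inequality}

Fix a window system. Given $X$ and an orthogonal $U$, rotate the columns of $U$ within each window so that the corresponding diagonal block of $U^\top XU$ becomes diagonal with nonincreasing entries. We call the resulting matrix $\bar U$ the \emph{alignment} of $U$ with $X$. The next inequality is the reason a global method is possible.

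\begin{proposition}\label{prop:contract}
For all $X\in\Symn$ and all orthogonal $U$,
\[
\Big(1+\frac1N\Big)\Psi(X,\bar U)\le\Gamma(X,U).
\]
\end{proposition}
\begin{proof}
Let $c$ be the vector in (W1). For $Y\in\Symn$, let $x(Y)\in\R^n$ be obtained by concatenating the ordered spectra of the diagonal blocks of $Y$ given by the partition. We claim that $c^\top\lambda(Y)\ge c^\top x(Y)$. This is an equality if there is only one interval. Otherwise, let $\{1,\dots,t\}$ be the first interval, let $Y_1$ be its block, and let $Y_2$ be the complementary principal submatrix. By (W1) there is a $\theta$ with $c_i\ge\theta$ for $i\le t$ and $c_i\le\theta$ for $i>t$. By interlacing, $\lambda_i(Y)\ge\lambda_i(Y_1)$ and $\lambda_{t+i}(Y)\le\lambda_i(Y_2)$. Hence
\[
(c-\theta\mathbf 1)^\top\big(\lambda(Y)-(\lambda(Y_1),\lambda(Y_2))\big)\ge0 .
\]
The term with $\theta$ vanishes because $\Tr Y=\Tr Y_1+\Tr Y_2$. The claim follows by induction, applied to $Y_2$.

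For $Y=\bar U^\top X\bar U$ the vector $x(Y)$ is the diagonal of $Y$. So \eqref{eq:abel} gives $\sum_j(c_j-c_{j+1})D_j(X,\bar U)\ge0$. Since $\gamma_j=(c_j-c_{j+1})+(1+1/N)\beta_j$, we get $\Gamma(X,\bar U)\ge(1+1/N)\Psi(X,\bar U)$. Finally, Ky Fan's principle within each window gives $D_j(X,\bar U)\le D_j(X,U)$ for all $j$, and so $\Gamma(X,\bar U)\le\Gamma(X,U)$.
\end{proof}

\section{Algorithm}

Call row $r$ of \eqref{eq:model} \emph{nonconvex} if $\kappa(a_r)\ge1$, and let $p\ge1$ be the number of such rows. Each of them is given a window system, with weights $\beta_{rj}$ and parameters $(N_r,d_r,\rho_r)$. For the other rows we set $\beta_{rj}=0$.

Algorithm~\ref{alg} alternates between the two blocks of \eqref{eq:block}. The $X$-updating phase takes projected subgradient steps on the convex problem in $X$. If this fails to produce an $\epsilon$-feasible point, the $Q$-updating phase replaces one $Q_r$ by the eigenbasis of a random iterate, after rotating its columns at random within the windows. The rotation is a guess at the alignment with an unknown solution. Its size is set by a number $\phi_r$, which decreases geometrically. For a nonincreasing $\nu\in\R^w$ and $\sigma>0$, the rotations are generated from the box
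\[
\cE(\nu,\sigma):=\big\{E\in\mathcal S^{w\times w}\;\big|\; E_{ii'}^2\le5\sigma^2+\sigma|\nu_i-\nu_{i'}|\text{ for all }i,i'\big\}.
\]

\begin{algorithm}[ht]
\caption{Randomly rotated block descent for \eqref{eq:model}}\label{alg}
\begin{algorithmic}[1]
\State Set $G=8n^2$, $T=\lceil16G^2/\epsilon^2\rceil$, and $Q_r=I$ for all $r$.
\State Set $\phi_r=6n^2$ for nonconvex rows and $\phi_r=0$ for the others.
\State For each window $W$ of each row, draw $\nu^W$ uniformly from $[-1,1]^W$ and sort it in descending order.
\Loop
\State Choose any $X^1\in\cK$. \Comment{$X$-updating phase}
\For{$k=1,\dots,T$}
\State If $X^k$ is $\epsilon$-feasible, return $X^k$.
\State Choose $r=r_k$ with $f_r(X^k)>b_r+\epsilon$, and an eigenbasis $U_k$ of $X^k$.
\State $H_k=C_r+U_k\Diag(a_r)U_k^\top+\sum_j\beta_{rj}\big(P_j(U_k)-P_j(Q_r)\big)$.
\State $X^{k+1}=\Pi_{\cK}\big(X^k-\frac{\epsilon}{2G^2}H_k\big)$.
\EndFor
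\State Draw $r$ uniformly from $\{r\mid\phi_r>\epsilon/2\}$. \Comment{$Q$-updating phase}
\State Draw $k$ uniformly from $\{k\mid r_k=r\}$. If either set is empty, stop.
\For{each window $W$ of row $r$}
\State Set $\sigma_W=4\phi_r/(\rho_r\tau_W)$, and draw $\hat E_W$ uniformly from $\cE(\nu^W,\sigma_W)$.
\State Let $R_W$ be an eigenbasis of $\Diag(\nu^W)+\hat E_W$.
\EndFor
\State Let $R$ be block diagonal, with $R_W$ on each window and $1$ elsewhere.
\State Set $Q_r=U_kR$ and $\phi_r=(1-\frac1{8N_r})\phi_r$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Here $\Pi_\cK$ is the Euclidean projection. A run may stop without an answer, but any matrix it returns is $\epsilon$-feasible. We shall bound the probability of success from below and then repeat the run.

\section{Convergence Analysis}

Throughout this section $X^*$ is a fixed solution of \eqref{eq:model}. We call the state of the algorithm \emph{good} if
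\[
\Psi_r(X^*,Q_r)\le\phi_r\ \text{ for all } r,\qquad |\nu^W_i-\lambda_i(X^*)|\le\epsilon\ \text{ for all windows $W$ and } i\in W .
\]

\subsection{X-Updating Phase}

\begin{lemma}\label{lem:X}
Suppose an $X$-updating phase starts in a good state and does not return. Then there is a row $r$ with $\phi_r>\epsilon/2$ such that, with probability at least $1/(p(2N_r+1))$, the algorithm draws this row and an index $k$ satisfying
\begin{equation}\label{eq:goodk}
\Gamma_r(X^*,U_k)\le\Big(1+\frac1{2N_r}\Big)\phi_r .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:abel}, for $r=r_k$ and every $X$,
\[
\ip{H_k}{X}=f_r(X)+\Psi_r(X,Q_r)-\Gamma_r(X,U_k).
\]
At $X=X^k$ the last term vanishes, so $\ip{H_k}{X^k}>b_r+\epsilon$. At $X=X^*$ we get $\ip{H_k}{X^*}\le b_r+\phi_r-\Gamma_r(X^*,U_k)$. Hence
\begin{equation}\label{eq:step}
\ip{H_k}{X^k-X^*}>\epsilon+\Gamma_{r_k}(X^*,U_k)-\phi_{r_k}.
\end{equation}
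A difference of two projectors has Frobenius norm at most $\sqrt n$, so $\|H_k\|_F\le1+\sqrt n+6n\sqrt n\le G$. With $\vartheta=\epsilon/(2G^2)$, nonexpansiveness of the projection gives
\[
\|X^{k+1}-X^*\|_F^2\le\|X^k-X^*\|_F^2-2\vartheta\ip{H_k}{X^k-X^*}+\vartheta^2G^2 .
\]
Summing over $k$ shows that the average of the left side of \eqref{eq:step} is at most $2/(\vartheta T)+\vartheta G^2/2\le\epsilon/2$. So for some row $r$, the set $\{k\mid r_k=r\}$ is nonempty and the average of $\Gamma_r(X^*,U_k)$ over it is less than $\phi_r-\epsilon/2$. As $\Gamma_r\ge0$, we have $\phi_r>\epsilon/2$. This row is drawn with probability at least $1/p$, and by Markov's inequality \eqref{eq:goodk} then holds with probability at least $1/(2N_r+1)$.
\end{proof}

\subsection{Q-Updating Phase}

It is essential that the cost of a guess does not grow as $\phi_r$ shrinks. The shape of $\cE(\nu,\sigma)$ is chosen so that a fixed relative accuracy suffices, whatever the eigenvalue gaps may be.

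\begin{lemma}\label{lem:box}
Let $\cE=\cE(\nu,\sigma)$ with $\nu\in\R^w$. Suppose $E,\hat E\in\cE$ and $E-\hat E\in\zeta\cE$, and let $R$ be an eigenbasis of $\Diag(\nu)+\hat E$. Then $D_j(\Diag(\nu)+E,R)\le14w^2\zeta\sigma$ for $1\le j<w$.
\end{lemma}
\begin{proof}
Let $P$ be any projector of rank $j$, let $\Delta:=P-P_j(I)$, and put $\delta_i:=|\nu_i-\nu_j|$. We have $\Tr\Delta=0$, $\Delta_{ii}\le0$ for $i\le j$, and $\Delta_{ii}\ge0$ for $i>j$. Also $\sum_{i'}\Delta_{ii'}^2=|\Delta_{ii}|$, because $P^2=P$. Therefore
\[
\ip{\Diag(\nu)}{\Delta}=-\sum_i\delta_i|\Delta_{ii}|=-\frac12\sum_{i,i'}(\delta_i+\delta_{i'})\Delta_{ii'}^2 .
\]
Any $E'\in2\cE$ has $|E'_{ii'}|\le2\sqrt5\,\sigma+2\sqrt{\sigma(\delta_i+\delta_{i'})}$. Using $|\Delta_{ii'}|\le1$ and $2\sqrt\sigma\,z-z^2/2\le2\sigma$ in each entry, we obtain
\begin{equation}\label{eq:seven}
\ip{\Diag(\nu)+E'}{\Delta}\le(2\sqrt5+2)w^2\sigma\le7w^2\sigma .
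\end{equation}
Now suppose $P$ projects onto $j$ leading eigenvectors of $\Diag(\nu)+E''$ for some $E''\in\cE$. Then $\ip{\Diag(\nu)+E''}{\Delta}\ge0$. Subtracting this from \eqref{eq:seven} with $E'=E''\pm F$ gives $|\ip{F}{\Delta}|\le7w^2\sigma$ for all $F\in\cE$. This applies both to a leading projector $P$ of $\Diag(\nu)+E$ and to $\hat P:=P_j(R)$. Since $\ip{\Diag(\nu)+\hat E}{P-\hat P}\le0$,
\[
D_j(\Diag(\nu)+E,R)=\ip{\Diag(\nu)+E}{P-\hat P}\le\ip{E-\hat E}{P-\hat P}\le14w^2\zeta\sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Q}
Suppose the state is good and the pair $(r,k)$ drawn satisfies \eqref{eq:goodk}. Let $\zeta_r:=\rho_r/(1400N_rd_r^2)$. Then the state after the update is good with probability at least $(\zeta_r/2)^{d_r}$.
\end{lemma}
\begin{proof}
We drop the subscripts $r$ and $k$. Fix a window $W=\{s+1,\dots,t\}$, write $\nu=\nu^W$ and $\sigma=\sigma_W$, and let $Y$ be the block of $U^\top X^*U$ on $W$. We first show that $E_W:=Y-\Diag(\nu)$ lies in $\cE(\nu,\sigma)$.

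We have $\Gamma(X^*,U)\le2\phi$ and $\gamma_j\ge\beta_j/2$. So (W2) gives $D_j(X^*,U)\le\sigma$ for $s\le j\le t$. Also $\sigma\ge\epsilon$, because $\phi>\epsilon/2$ and $\rho\tau_W\le2$. For $i\in W$,
\[
Y_{ii}-\lambda_i(X^*)=D_{i-1}(X^*,U)-D_i(X^*,U),
\]
and hence $|Y_{ii}-\nu_i|\le2\sigma$. Next let $i<i'$ lie in $W$, and let $\theta$ be the larger eigenvalue of the $2\times2$ principal submatrix of $Y$ on $\{i,i'\}$. A rotation of columns $i$ and $i'$ of $U$ lowers $D_i(X^*,U)$ by $\theta-Y_{ii}$. Deficits are nonnegative, so $\theta\le Y_{ii}+\sigma$. It follows that
\[
Y_{ii'}^2\le\sigma(\sigma+Y_{ii}-Y_{i'i'})\le\sigma(5\sigma+\nu_i-\nu_{i'}),
\]
as required.

There are at most $d$ independent entries in the matrices $\hat E_W$. So with probability at least $(\zeta/2)^d$ we have $E_W-\hat E_W\in\zeta\cE(\nu^W,\sigma_W)$ for every window. Assume this occurs, and let $\bar U$ be the alignment of $U$ with $X^*$. The difference $D_j(X^*,UR)-D_j(X^*,\bar U)$ equals $D_{j-s}(Y,R_W)$ at an interior cut of $W$, and it is zero at cuts interior to no window. By Lemma~\ref{lem:box} and (W2),
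\[
\Psi(X^*,UR)-\Psi(X^*,\bar U)\le\sum_W|W|\cdot3\tau_W\cdot14|W|^2\zeta\sigma_W\le\frac{168\,d^2\zeta}{\rho}\,\phi\le\frac{\phi}{8N}.
\]
By Proposition~\ref{prop:contract} and \eqref{eq:goodk}, $\Psi(X^*,\bar U)\le\frac{2N+1}{2N+2}\phi\le(1-\frac1{4N})\phi$. Adding the two bounds gives $\Psi(X^*,UR)\le(1-\frac1{8N})\phi$.
\end{proof}

\subsection{Overall Complexity}

An \emph{iteration} is one step of the $X$-updating phase. It uses one spectral decomposition, one projection onto $\cK$ and $\poly(n,m)$ arithmetic operations.

\begin{theorem}\label{thm:upper}
Suppose \eqref{eq:model} is feasible. Repeated runs of Algorithm~\ref{alg} find an $\epsilon$-feasible point, with probability at least $2/3$, within $(n/\epsilon)^{\cO(\Theta)}$ iterations, where
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{r\ \mathrm{nonconvex}}N_rd_r\log\frac{pN_rd_r}{\rho_r}.
\end{equation}
With the window systems of Proposition~\ref{prop:window}, $\Theta=\cO(\kappa^9)$ for $\kappa=\sum_r\kappa(a_r)$.
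\end{theorem}
\begin{proof}
Initially $\Psi_r(X^*,I)\le\sqrt n\sum_j\beta_{rj}\le\phi_r$. Each coordinate of $\nu^W$ is drawn within $\epsilon$ of the corresponding eigenvalue of $X^*$ with probability at least $\epsilon/2$, and if all of them are, sorting preserves this. So the initial state is good with probability at least $\prod_r(\epsilon/2)^{d_r}$.

Row $r$ is updated at most $L_r:=\lceil8N_r\log(12n^2/\epsilon)\rceil$ times before $\phi_r\le\epsilon/2$. Put $\pi_r:=(\zeta_r/2)^{d_r}/(p(2N_r+1))$. By Lemmas~\ref{lem:X} and~\ref{lem:Q}, from a good state either the algorithm returns, or there is a row $r$ such that with probability at least $\pi_r$ this row is updated and the state remains good. By induction on the number of updates still available, a run succeeds with probability at least
\[
\prod_{r\ \mathrm{nonconvex}}(\epsilon/2)^{d_r}\pi_r^{L_r}=(\epsilon/n)^{\cO(\Theta)}.
\]
A run has at most $T(1+\sum_rL_r)$ iterations, which proves the first claim. For the second, write $\kappa_r=\kappa(a_r)$. Then $N_r=4\kappa_r$, $d_r=\cO(\kappa_r^5)$, $\log(1/\rho_r)=\cO(\kappa_r^3)$ and $p\le\kappa$.
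\end{proof}

\begin{remark}\label{rem:bits}
Exact arithmetic is not needed. The eigenbases enter the proofs only through the equations $D_j(X^k,U_k)=0$ and $D_j(\Diag(\nu^W)+\hat E_W,R_W)=0$, and the deficits are Lipschitz in both arguments. Errors of size $\min_r\zeta_r\cdot(\epsilon/n)^{\cO(1)}$ in these equations, in the feasibility test, in the steps and in the random draws change only the absolute constants. Thus, when $\cK$ is a rational polytope and the input has length $L$, the method takes time $\poly(L)(n/\epsilon)^{\cO(\Theta)}$ on a randomized Turing machine.
\end{remark}

\begin{corollary}\label{cor:mono}
Let $\varphi:\R^k\to\R$ be differentiable with $0<\eta\le\partial_i\varphi\le1$ for all $i$. With probability at least $2/3$, the function $\varphi(\lambda_1(X),\dots,\lambda_k(X))$ can be minimized over $\cK$ to within $\epsilon$ using $(n/\epsilon)^{\poly(k/\eta)}$ iterations and evaluations of $\varphi$.
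\end{corollary}
\begin{proof}
Let $\epsilon':=\epsilon/(3k)$. For each $y$ in a grid of mesh at most $\epsilon'$ on $[-1,1]^k$, write $\delta_i:=\lambda_i(X)-y_i$ and apply Theorem~\ref{thm:upper}, with accuracy $\epsilon'$, to the constraints
\[
\frac12\Big(\delta_i+\frac\eta k\sum_{j\le k}\delta_j\Big)\le0,\qquad i=1,\dots,k.
\]
Return the best matrix found. For each of these weight vectors $a$ and all $N\ge k/\eta$, the inversions of $a^{(N)}$ lie in $\{1,\dots,k\}$. Hence $\kappa(a)\le k^2+\lceil k/\eta\rceil$.

Let $y$ be obtained by rounding up the top $k$ eigenvalues of a minimizer. The minimizer satisfies the constraints, and $\varphi(y)$ exceeds the minimum by at most $k\epsilon'$. By the mean value theorem, an $\epsilon'$-feasible $X$ has $\varphi(y+\delta)-\varphi(y)\le\eta\sum_j\delta_j+k\max(0,\max_i\delta_i)\le2k\epsilon'$.
\end{proof}

\section{Lower Bounds}

For $a\in\Z^n$, let $\textsc{Min}(a)$ be the following problem: given $\epsilon>0$ and a polytope $\cK$ in the unit ball of $\Symn$, described by rational equations and inequalities of total length $L\ge n$, compute $\min_{X\in\cK}a^\top\lambda(X)$ to within $\epsilon$. The \emph{randomized exponential time hypothesis} (rETH), the randomized form of the hypothesis of \cite{IP}, states that for some $s>0$ no bounded-error algorithm decides 3-SAT on $q$ variables in time $\cO(2^{sq})$.

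We first encode 3-SAT by a polytope and $M$ quadratic equations. We then show that one eigenvalue inequality can enforce about $\kappa^{1/3}$ such equations.

\subsection{Encoding a Formula}

The next construction adapts those of Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui}.

\begin{lemma}\label{lem:sat}
Given a 3-SAT formula on $q$ variables and $1\le M\le q$, let $\delta:=81^{-\lceil q/M\rceil}/9$. One can construct in polynomial time a nonempty polytope $\cZ$, in at most $q(q+1)/2$ variables with values in $[0,1]$, and linear functions $u_r,v_r:\cZ\to[0,1]$ with $v_r\ge u_r^2$, for $r=1,\dots,M$, such that:
\begin{enumerate}
\item if the formula is satisfiable, then some point of $\cZ$ has $v_r=u_r^2$ for all $r$;
\item otherwise, $\max_r(v_r-u_r^2)\ge\delta$ throughout $\cZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $x\in[0,1]^q$, and require the values of the three literals of each clause to sum to at least one. The point $x=\frac12\mathbf 1$ is feasible. Split the variables into $M$ groups of size at most $\lceil q/M\rceil$. Number the variables of group $r$ as $x_1,x_2,\dots$, add variables $y_{ij}$ for $i<j$ with $\max(0,x_i+x_j-1)\le y_{ij}\le1$, and put
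\[
u_r:=\sum_i9^{-i}x_i,\qquad v_r:=\sum_i81^{-i}x_i+2\sum_{i<j}9^{-i-j}y_{ij}.
\]
We have $y_{ij}-x_ix_j\ge-\min(x_i,1-x_i)\ge-2x_i(1-x_i)$. Since $4\sum_{l\ge1}9^{-l}=\frac12$, this gives
\[
v_r-u_r^2\ge\frac12\sum_i81^{-i}x_i(1-x_i).
\]
A satisfying assignment with $y_{ij}=x_ix_j$ proves the first claim. If no variable $x_i$ lies in $[\frac13,\frac23]$, then rounding $x$ satisfies every clause. This proves the second.
\end{proof}

The quadratic terms will come from second-order perturbation theory, in the following standard form.

\begin{lemma}\label{lem:pert}
Let $\mu\in\Z^n$, and let $E,F\in\Symn$ have entries bounded by $n$, with $E_{ij}=0$ whenever $\mu_i=\mu_j$. Define $\tilde F_{ij}:=0$ if $\mu_i\ne\mu_j$, and otherwise
\[
\tilde F_{ij}:=F_{ij}+\sum_{l:\ \mu_l\ne\mu_i}\frac{E_{il}E_{lj}}{\mu_i-\mu_l}.
\]
Then, for $0\le t\le1$,
\[
\big\|\lambda(\Diag(\mu)+tE+t^2F)-\lambda(\Diag(\mu)+t^2\tilde F)\big\|\le t^3\poly(n,\|\mu\|_\infty).
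\]
\end{lemma}
\begin{proof}
Let $\Omega_{ij}:=E_{ij}/(\mu_i-\mu_j)$ where $\mu_i\neq\mu_j$, and zero elsewhere. Then $\Omega$ is skew-symmetric and $[\Omega,\Diag(\mu)]=-E$. Conjugation by $e^{t\Omega}$ turns the first matrix into $\Diag(\mu)+t^2F'+\cO(t^3)$, where $F'=F+\frac12[\Omega,E]$. The matrices $F'$ and $\tilde F$ agree where $\mu_i=\mu_j$. Define $\Omega'$ from $F'$ as $\Omega$ was defined from $E$. A further conjugation by $e^{t^2\Omega'}$ gives $\Diag(\mu)+t^2\tilde F+\cO(t^3)$. Both exponentials are orthogonal, so the third derivative in $t$ is polynomially bounded on $[0,1]$. The Hoffman--Wielandt inequality completes the proof.
\end{proof}

\subsection{Two Sources of Hardness}

A large value of $\kappa$ has one of two causes, which we describe by the following properties of $a$.
\begin{enumerate}
\item[$(\mathrm I_M)$] The vector $a$ has at least $M$ inversions.
\item[$(\mathrm{II}_M)$] There are $i<l\le n-2M+1$ with $\tau:=a_l-a_i>0$ such that $a_{l+s}\ge a_i-\tau/(2M)$ for $0\le s<M$, and $a_{l+s}\le a_i$ for $M\le s<2M$.
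\end{enumerate}
The second says that one inversion is followed by many weights which nearly form inversions.

\begin{lemma}\label{lem:two}
If $\kappa(a)>16M^3$, then $a$ or $\check a$ satisfies $(\mathrm I_M)$ or $(\mathrm{II}_M)$.
\end{lemma}
\begin{proof}
Assume $\inv(a)<M$, and let $N:=16M^3$. There are fewer than $M$ ascents, so fewer than $N$ pairs $(i,j)$ with $j-i\le4M$ cross an ascent. As $\inv(a^{(N)})>N$, the vector $a^{(N)}$ has an inversion $(i,j)$ with $j-i>4M$. Let $k$ be an ascent crossed by it with the largest $\alpha_k$. Then
\[
a_i-a_j<\frac{M\alpha_k}{N}=\frac{\alpha_k}{16M^2},\qquad\text{so}\qquad (a_{k+1}-a_i)+(a_j-a_k)\ge\frac{\alpha_k}2 .
\]
Passing to the mirror image exchanges the two summands. So we may assume that $\tau:=a_l-a_i\ge\alpha_k/4$ for $l:=k+1$.

By Lemma~\ref{lem:basic}, indices at distance $M$ or more do not form an inversion of $a$. Hence $l-i<M$, and $a_{l+s}\le a_i$ for $s\ge M$. For $0\le s<2M$ we have $j-(l+s)>M$, and therefore $a_{l+s}\ge a_j\ge a_i-\tau/(4M^2)$.
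\end{proof}

\begin{proposition}\label{prop:reduce}
Let $a\in\Z^n$, let $M\le q\le n/2$, and suppose $a$ or $\check a$ satisfies $(\mathrm I_M)$ or $(\mathrm{II}_M)$. Then 3-SAT on $q$ variables reduces in polynomial time to $\textsc{Min}(a)$ with $1/\epsilon=2^{\cO(q/M)}\poly(n,\|a\|_\infty)$.
\end{proposition}
\begin{proof}
Replacing $\cK$ by $-\cK$ if necessary, we may assume that $a$ has the property. Take $\cZ,u,v,\delta$ from Lemma~\ref{lem:sat}. We shall choose a nonincreasing $\mu\in\Z^n$ and matrices $E,F$ which are linear in the variables. For $t\le1/(2n)$, the quantity
\[
\Xi:=t^{-2}\big(a^\top\lambda(\Diag(\mu)+t^2\tilde F)-a^\top\mu\big)
\]
will vanish at some point if the formula is satisfiable, and will be at least $\delta/(2n)$ everywhere if it is not. In both cases below $\|t^2\tilde F\|_2\le\frac12$, so eigenvalues arising from different values of $\mu$ keep their order.

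\emph{Case $(\mathrm I_M)$.} Let $(i_r,j_r)$, $r=1,\dots,M$, be distinct inversions. Put $\mu_i:=n-i$,
\[
J_r:=\frac{e_{j_r}e_{j_r}^\top-e_{i_r}e_{i_r}^\top}{\mu_{i_r}-\mu_{j_r}},\qquad E:=\sum_ru_r\big(e_{i_r}e_{j_r}^\top+e_{j_r}e_{i_r}^\top\big),\qquad F:=\sum_rv_rJ_r .
\]
Then $\tilde F=\sum_r(v_r-u_r^2)J_r$, and
\[
\Xi=\sum_r(v_r-u_r^2)\,\frac{a_{j_r}-a_{i_r}}{\mu_{i_r}-\mu_{j_r}} .
\]
Each fraction is at least $1/n$, so $\Xi$ behaves as claimed.

\emph{Case $(\mathrm{II}_M)$.} Put $\mu_j:=n-j$, except that $\mu_l=\cdots=\mu_{l+2M-1}:=n-l$. Let $V\in\mathcal S^{M\times M}$ have diagonal $v$, with its off-diagonal entries as new variables in $[0,1]$. Let $E$ have the entries $E_{i,l+r-1}=E_{l+r-1,i}=u_r$ for $r=1,\dots,M$. Let $F$ have the block $V/(l-i)$ on the indices $l,\dots,l+M-1$, and $F_{ii}=-\Tr V/(l-i)$. All other entries are zero. With $\Sigma:=V-uu^\top$, the matrix $\tilde F$ is obtained from $F$ by replacing $V$ with $\Sigma$. Therefore
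\[
\Xi=\frac1{l-i}\sum_{s=0}^{2M-1}(a_{l+s}-a_i)\,\xi_{s+1},\qquad \xi:=\lambda(\Sigma\oplus0_{M\times M}).
\]
If $v_r=u_r^2$ for all $r$, then the choice $V=uu^\top$ gives $\Xi=0$. In general, the first $M$ entries of $\xi$ are nonnegative and the last $M$ are nonpositive. By $(\mathrm{II}_M)$, the terms with $s\ge M$ are nonnegative, and the others sum to at least $\tau\xi_1-(M-1)\tau\xi_1/(2M)\ge\xi_1/2$. Since $\xi_1\ge\max_r\Sigma_{rr}=\max_r(v_r-u_r^2)$, the claim again follows.

Now consider the affine map sending the variables to $X=\Diag(\mu)+tE+t^2F$. There are at most $q^2\le\dim\Symn$ variables. Add to this map $\theta$ times a map which places the variables in distinct entries of a symmetric matrix. The sum is injective for all but at most $q^2$ values of $\theta$, so we can find such a $\theta\in(0,t^3]$ by trial. The image of the polytope is then a polytope $\cK$, whose description is found by Gaussian elimination. By Lemma~\ref{lem:pert},
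\[
|a^\top\lambda(X)-a^\top\mu-t^2\Xi|\le t^3\poly(n,\|a\|_\infty)\qquad\text{on }\cK .
\]
Choose $t=\delta/\poly(n,\|a\|_\infty)$ so that this error is at most $t^2\delta/(8n)$. The minimum over $\cK$ is then at most $a^\top\mu+t^2\delta/(8n)$ for a satisfiable formula, and at least $a^\top\mu+3t^2\delta/(8n)$ otherwise. Scaling $\cK$ into the unit ball divides this gap by $\poly(n)$.
\end{proof}

\subsection{The Classification}

We now combine the upper and lower bounds.

\begin{theorem}\label{thm:class}
Let $a^n\in\Z^n$, $n\ge2$, be computable in time $\poly(n)$, with $\|a^n\|_\infty\le\poly(n)$. Put $\kappa_n:=\kappa(a^n)$, and consider $\textsc{Min}(a^n)$ with $n$ as part of the input.
\begin{enumerate}
\item If $\kappa_n=0$ for all $n$, the problem is convex and is solvable in time $\poly(L,\log(1/\epsilon))$.
\item If $\kappa_n\ge1$ for all $n$, the problem is NP-hard when $\epsilon$ is given in binary, and it is solvable in randomized time $\poly(L)(n/\epsilon)^{\cO(\kappa_n^9)}$. For bounded $\kappa_n$ this is polynomial in $L$ and $1/\epsilon$.
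\item If $\kappa_n\to\infty$, then under rETH it is not solvable in randomized time $(L/\epsilon)^{o(\kappa_n^{1/3})}$. If $\kappa_n\ge n^{\Omega(1)}$, it is NP-hard already for $1/\epsilon\le\poly(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from the ellipsoid method \cite{GLS}. The second follows from Proposition~\ref{prop:reduce} with $M=1$, and from Theorem~\ref{thm:upper} and Remark~\ref{rem:bits} applied to $a^n/\|a^n\|_\infty$.

For the third, given a formula on $q$ variables, take $n=2q$ and let $M$ be the largest integer with $16M^3<\kappa_n$. Since $\kappa_n\le n^2$, we have $M\le n^{2/3}$, so $q/M$ dominates $\log n$. Lemma~\ref{lem:two} and Proposition~\ref{prop:reduce} give an instance with $L/\epsilon=2^{\cO(q/M)}$. An exponent $o(M)$ would then decide 3-SAT in time $2^{o(q)}$. If $\kappa_n\ge n^{\Omega(1)}$, take instead $M=q$ and $n=\poly(q)$ with $n\ge2q$ and $\kappa_n>16q^3$.
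\end{proof}

The same classification holds for \eqref{eq:model} with any bounded number of nonconvex rows, with $\kappa=\sum_r\kappa(a_r)$. For the lower bound one keeps the row with the largest $\kappa(a_r)$ and makes the other right-hand sides large. For the example of Section~\ref{sec:two}, the two bounds nearly meet.

\begin{corollary}\label{cor:two}
For each integer $c\ge3$, minimizing $\lambda_1(X)+c\lambda_2(X)$ over a polytope takes randomized time $(L/\epsilon)^{\cO(c\log c)}$. Under rETH there is a constant $s'>0$, independent of $c$, such that time $\cO((L/\epsilon)^{s'c})$ is impossible.
\end{corollary}
\begin{proof}
For $a=(1/c,1,0,\dots,0)$, take the window $\{1,2\}$ with $\tau=1-1/c$, $\beta_1=2\tau$, $\beta_2=\tau$ and all other $\beta_j=0$. This is a window system with parameters $(3c,4,1)$, so \eqref{eq:Theta} gives $\Theta=\cO(c\log c)$. For large $n$, the vector $(1,c,0,\dots,0)$ satisfies $(\mathrm{II}_M)$ with $i=1$, $l=2$ and $M=\lfloor(c-1)/2\rfloor$. Proposition~\ref{prop:reduce} with $n=2q$ gives the lower bound.
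\end{proof}

Our last result allows any number of inequalities and concerns the set they define, however it is described.

\begin{theorem}\label{thm:dich}
Let $\mathcal X_n=\{X\in\Symn\mid A_n\lambda(X)\le b_n\}$ be nonempty sets whose rational data are computable in time $\poly(n)$. Consider computing the Frobenius distance from a given polytope to $\mathcal X_n$ to within $\epsilon$, with $\epsilon$ given in binary. If every $\mathcal X_n$ is convex, this takes polynomial time. If every $\mathcal X_n$ is nonconvex, it is NP-hard.
\end{theorem}
\begin{proof}
Let $\mathcal P$ be the polyhedron of nonincreasing $\mu$ with $A_n\mu\le b_n$. By the Hoffman--Wielandt inequality, the distance from $X$ to $\mathcal X_n$ equals the distance from $\lambda(X)$ to $\mathcal P$. In the convex case this is a convex Lipschitz function which can be evaluated, so the ellipsoid method applies.

Otherwise there are $X,Y\in\mathcal X_n$ whose midpoint is not in $\mathcal X_n$. The vector $\lambda(\frac{X+Y}2)\notin\mathcal P$ is majorized by $\frac12(\lambda(X)+\lambda(Y))\in\mathcal P$. It is therefore reached from that vector by finitely many transfers from a larger entry to a strictly smaller one \cite[Theorem~II.1.10]{Bhatia}. Perform the transfers continuously, keeping the vector sorted. Where this piecewise linear path first leaves $\mathcal P$, we find $\mu\in\mathcal P$, a row $a$ of $A_n$ which is tight at $\mu$, and indices $i<j$ with
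\[
a_i<a_j,\qquad\mu_i>\mu_{i+1},\qquad\mu_{j-1}>\mu_j .
\]
Such data can be computed by solving a linear program for each choice of $(a,i,j)$. After rescaling, $a$ and $\mu$ are integral.

Apply Case $(\mathrm I_1)$ of Proposition~\ref{prop:reduce} with this $\mu$ and this inversion. The eigenvalue vector of $\Diag(\mu)+t^2\tilde F$ is
\[
\mu+t^2\,\frac{v_1-u_1^2}{\mu_i-\mu_j}\,(e_j-e_i).
\]
It lies in $\mathcal P$ if $v_1=u_1^2$. If $v_1-u_1^2\ge\delta$, its distance from $\mathcal P$ is at least $t^2\delta/((\mu_i-\mu_j)\|a\|)$. A number $t$ of polynomial bit length makes the $\cO(t^3)$ errors smaller than a quarter of this gap.
\end{proof}

\section{Conclusion}

We have shown that the globally solvable part of generalized semidefinite programming extends beyond its convex part, and that the robust inversion number marks where it ends. The algorithm needs only spectral decompositions, projections and random rotations of a few eigenvectors.

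Several questions remain open. The upper and lower bounds on the exponent, $\kappa^9$ and $\kappa^{1/3}$, are polynomially related but far apart. Our scheme is randomized, and its worst-case number of restarts is too large for direct use; we have not tested it numerically. Finally, when the number of nonconvex inequalities grows with $n$, Theorems~\ref{thm:upper} and~\ref{thm:dich} still apply, but we have not determined when an approximation scheme exists. A natural candidate for the right parameter is the largest value of $\kappa$ over all nonnegative combinations of the rows.

\end{document}
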